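\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Assumption,style=definition]{assumption}
\declaretheorem[name=Example,style=definition,qed=$\diamond$]{example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hatx}{\hat{\bm x}}
\newcommand{\barx}{\overline{X}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of ReLU Lagrangian Strong Duality\\
for Stochastic Mixed Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Deng and Xie that the
ReLU Lagrangian dual of a mixed integer recourse problem has no duality gap and
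has an optimal solution in closed form. The original argument uses the lower
semicontinuity of mixed integer value functions, a limit in the penalty
parameter, and Meyer's theorem on mixed integer hulls. We replace these with two
observations. Taking fractional parts shows that the extreme points of the lifted
feasible set involve only finitely many first-stage decisions. Adding square roots
of the slacks to the objective shows that only extreme points need to be checked.
The proof uses linear algebra and the existence of a minimum on a compact set.
It yields the same closed-form multipliers and requires only the recourse matrix
to be rational.
\end{abstract}

\section{Introduction}

This note concerns the two-stage Stochastic Mixed Integer Program (SMIP)
\begin{subequations}
\begin{equation}\label{eq:master}
\min_{\bm x\in\barx}\Big\{\bm c^\top\bm x+\sum_{s\in[N]}p_sQ_s(\bm x)\Big\},
\qquad
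\barx:=\{\bm x\in\Z^{n_1}\times\R^{n_2}:\bm A\bm x\ge\bm b\},
\end{equation}
in which scenario $s$ has probability $p_s$ and local recourse function
\begin{equation}\label{eq:recourse}
Q_s(\bm x)=\inf_{\bm y\in\Z^{m_1}\times\R^{m_2}}
\big\{(\bm q^s)^\top\bm y:\bm T^s\bm x+\bm W^s\bm y\ge\bm h^s\big\}.
\end{equation}
\end{subequations}
Put $n=n_1+n_2$ and $m=m_1+m_2$. The recourse matrices $\bm W^s$ are rational.
All other data may be real, and the recourse variables need not be bounded.
We work under the three assumptions of \citet{DX24}.

\begin{assumption}\label{as:feas}
Problem \eqref{eq:recourse} has a feasible solution for each $\bm x\in\barx$ and $s\in[N]$.
\end{assumption}
\begin{assumption}\label{as:lb}
Some $L\in\R$ satisfies $Q_s(\bm x)\ge L$ for all $\bm x\in\barx$ and $s\in[N]$.
\end{assumption}
\begin{assumption}\label{as:bdd}
The set $\barx$ is bounded and has at least one point.
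\end{assumption}

Assumptions \ref{as:feas} and \ref{as:lb} make $Q_s$ finite on $\barx$.
Theorem~1 of \citet{DX24} states that, at every $\hatx\in\barx$, the value
$Q_s(\hatx)$ is recovered exactly by a Lagrangian dual built from ReLU functions,
and it gives a formula for optimal multipliers. Our purpose is to prove both
statements from first principles.

\subsection{Related literature}

The Lagrangian cuts of \citet{ZAS19} are tight for binary first-stage decisions,
but need not be tight otherwise. Nonlinear cuts remove this limitation. Examples
are the augmented Lagrangian cuts of \citet{ACF22} and the ReLU Lagrangian cuts of
\citet{DX24}, which \citet{BK26} develop further by normalizing the dual.

The tightness of such cuts is an exact penalty property. \citet{BJ81} show that
norm penalties are exact for rational mixed integer programs. \citet{BE15} and
\citet{FAS17} study the augmented Lagrangian dual; the latter close the gap first
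asymptotically and then with a finite penalty. \citet{GAD20} extend this to convex
quadratic objectives through a decomposition of rational mixed integer sets.
\citet{BNP24} give another proof, which combines the lower semicontinuity of the
value function with the determinants of optimal bases. \citet{LS24} consider
nonconvex problems. \citet{PKFY26} characterize exactness on finite unions of
polyhedra, a setting that covers bounded integer variables.

The closed-form multipliers require more than the existence of a finite penalty,
because they are expressed through the extreme points of a particular convex hull.
The proof in \citet[Appendix A.2]{DX24} has two parts. The first sends the penalty
to infinity and uses the existence of optimal solutions and the lower
semicontinuity of the value function \citep{M74,M75}. The second uses Meyer's
theorem that the convex hull of a rational mixed integer set is a polyhedron
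\citep{M74}, and ends with a two-case estimate at the extreme points. The second
part can stand alone, and it is the shortest earlier route to the full theorem that
we know. Its difficulty, however, lies in Meyer's theorem. The standard proof of
that theorem applies the Minkowski--Weyl theorem, chooses integral generators of
the recession cone, and splits the mixed integer set into a finite union of
polytopes plus an integer cone \citep[see][]{CCZ14}.

We keep the lifted set and the two-case estimate of \citet{DX24}, and our two
lemmas draw on classical ideas. Lemma~\ref{lem:finite} combines the description of
a vertex by its tight constraints with reduction modulo the integers, a device
used in other forms by \citet{G65} and \citet{M74}. Lemma~\ref{lem:extreme} belongs
to the theory of line-free convex sets \citep{K57}; see \citet{DM13} for that theory
in integer programming. Locating an extreme point by minimizing a strictly concave
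function is also a familiar device. Our contribution is to show that these two
elementary arguments suffice for the whole theorem.

\subsection{Summary of contributions}

\begin{enumerate}
\item[1)] We prove strong duality and the closed-form multipliers in a single
argument, from two lemmas with one-paragraph proofs. We use no structure theorem
for polyhedra or mixed integer sets, no continuity property of $Q_s$, and no limit
in the penalty. We never need to know that the convex hull is closed, or that the
penalized problem attains its infimum.

\item[2)] The proof applies unchanged when $\hatx$, $\bm A$, $\bm b$, $\bm q^s$,
$\bm T^s$ and $\bm h^s$ are irrational. It also establishes strong duality when the
convex hull has no extreme point, in which case the closed form is undefined.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:dual} presents the dual problem, the two lemmas, the theorem, and
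two examples. Section~\ref{sec:con} concludes. All proofs are in
Appendix~\ref{app:proofs}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The all-ones
vector is $\bm 1$, the $j$th unit vector is $\bm e_j$, and $\lfloor\bm v\rfloor$ is
the componentwise floor of $\bm v$. A point of a convex set is extreme if it is not
the midpoint of two distinct points of that set. In particular, the extreme points
of $\conv(S)$ lie in $S$. From now on the scenario is fixed and the index $s$ is
omitted.

\section{ReLU Lagrangian Duality}\label{sec:dual}

In this section, we reduce the theorem to one linear inequality over a mixed
integer set, and we state the two lemmas that verify it.

\subsection{Preliminary: the dual problem}

Fix $\hatx\in\barx$. The ReLU Lagrangian dual of \citet{DX24} is
\begin{equation}\label{eq:dual}
\underline Q(\hatx):=\sup_{\bm\pi^+,\bm\pi^-\in\R^n}\mathcal L(\bm\pi^+,\bm\pi^-;\hatx),
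\end{equation}
where
\[
\mathcal L(\bm\pi^+,\bm\pi^-;\hatx):=\inf_{\bm x\in\barx}
\Big\{Q(\bm x)-\sum_{i\in[n]}\pi_i^+(x_i-\hat x_i)^+
-\sum_{i\in[n]}\pi_i^-(x_i-\hat x_i)^-\Big\}.
\]
Choosing $\bm x=\hatx$ gives weak duality, $\underline Q(\hatx)\le Q(\hatx)$.
Define the lifted set
\[
F:=\big\{(\bm x,\bm y,\omega)\in\barx\times(\Z^{m_1}\times\R^{m_2})\times\R:
\bm T\bm x+\bm W\bm y\ge\bm h,\ \|\bm x-\hatx\|_1\le\omega\big\}.
\]
Since $t^++t^-=|t|$, for $\rho\ge0$ we have
\[
\mathcal L(-\rho\bm 1,-\rho\bm 1;\hatx)
=\inf_{\bm x\in\barx}\{Q(\bm x)+\rho\|\bm x-\hatx\|_1\}
=\inf_{(\bm x,\bm y,\omega)\in F}\{\bm q^\top\bm y+\rho\omega\}.
\]
Hence strong duality holds, and $(-\rho\bm 1,-\rho\bm 1)$ is optimal to
\eqref{eq:dual}, as soon as some $\rho\ge0$ satisfies
\begin{equation}\label{eq:goal}
\bm q^\top\bm y+\rho\omega\ge Q(\hatx),\qquad\forall(\bm x,\bm y,\omega)\in F.
\end{equation}

\subsection{Two lemmas on extreme points}

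Points of $F$ may have $\bm x$ arbitrarily close to $\hatx$ but different from it.
The first lemma rules this out for extreme points.

\begin{restatable}{lemma}{lemfinite}\label{lem:finite}
Let $S=\{\bm z=(\bm x,\bm v)\in\R^n\times\R^\ell:\bm M\bm z\ge\bm g,\
z_j\in\Z,\ \forall j\in J\}$, where $J\subseteq[n+\ell]$ and the last $\ell$ columns
of $\bm M$ are integral. If $\bm x$ is bounded on $S$, then $\bm x$ takes only
finitely many values on the extreme points of $\conv(S)$.
\end{restatable}
\begin{proof}
See Appendix~\ref{pf:finite}.
\end{proof}

The second lemma shows that it is enough to check \eqref{eq:goal} at extreme
points. It involves neither integrality nor rationality.

\begin{restatable}{lemma}{lemextreme}\label{lem:extreme}
Let $S$ be a closed subset of $\{\bm z:\bm M\bm z\ge\bm g\}$, where $\bm M$ has full
column rank. Let $f$ be a linear function that is bounded below on $S$, and let
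$\gamma\in\R$. If $f\ge\gamma$ at every extreme point of $\conv(S)$, then
$f\ge\gamma$ on $S$.
\end{restatable}
\begin{proof}
See Appendix~\ref{pf:extreme}.
\end{proof}

\subsection{Strong duality and closed-form multipliers}

Let $\{(\bm x^k,\bm y^k,\omega_k)\}_{k\in K}$ be the extreme points of $\conv(F)$.
When $K\ne\emptyset$, define
\begin{equation}\label{eq:d}
d:=\min\{\|\bm x^k-\hatx\|_1:k\in K,\ \bm x^k\ne\hatx\}.
\end{equation}
If $\bm x^k=\hatx$ for all $k\in K$, we set $d=+\infty$ and read $1/d$ as $0$.

\begin{restatable}[{\citealp[Theorem 1]{DX24}}]{theorem}{thmmain}\label{thm:main}
Suppose that Assumptions \ref{as:feas}--\ref{as:bdd} hold, and let $\hatx\in\barx$.
\begin{enumerate}
\item[(i)] We have $\underline Q(\hatx)=Q(\hatx)$, and the supremum in
\eqref{eq:dual} is attained.
\item[(ii)] If $K\ne\emptyset$, then $d$ is well defined and positive, and
$(-\rho^*\bm 1,-\rho^*\bm 1)$ is optimal to \eqref{eq:dual} for every real
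\[
\rho^*\ge\frac{Q(\hatx)-L}{d}.
\]
\end{enumerate}
\end{restatable}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The condition $K\ne\emptyset$ is implicit in the original statement, whose formula
for $d$ presupposes extreme points. The next example shows that the formula has no
valid reading without it, and that the threshold in (ii) can be sharp.

\begin{example}
Let $\barx=[0,1]$, $Q(x)=\min\{y:y\ge x,\ y\in\Z\}=\lceil x\rceil$, $L=0$, and
$\hat x\in(0,\tfrac12]$. The extreme points of $\conv(F)$ are $(0,0,\hat x)$,
$(\hat x,1,0)$ and $(1,1,1-\hat x)$. Thus $d=\hat x$, and the threshold is
$1/\hat x$. No smaller value works, since taking $x=0$ gives
$\mathcal L(-\rho,-\rho;\hat x)\le\rho\hat x$, whereas $Q(\hat x)=1$.

Now add a free recourse variable that has zero cost and appears in no constraint.
The function $Q$ is unchanged, but $K$ becomes empty. Reading \eqref{eq:d} as
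$d=+\infty$ would wrongly make $\rho^*=0$ optimal. Part (i) still applies.
\end{example}

The rationality of $\bm W$ cannot be dropped, as a standard Diophantine
construction shows \citep[cf.][]{M74}.

\begin{example}
Let $\barx=[0,1]$, $\hat x=0$, and
\[
Q(x)=\min\{-y_3:-x\le y_1-\sqrt2\,y_2\le x,\ 0\le y_3\le1,\ y_3\le y_2,\ \bm y\in\Z^3\}.
\]
Assumptions \ref{as:feas}--\ref{as:bdd} hold with $L=-1$. At $x=0$, the only feasible
solution is $\bm y=\bm 0$, so $Q(0)=0$. For $x>0$, expanding a high power of
$1-\sqrt2$ gives positive integers $y_1,y_2$ with $|y_1-\sqrt2\,y_2|\le x$, so
$Q(x)=-1$. Letting $x\downarrow0$ shows that $\mathcal L(\pi^+,\pi^-;0)\le-1$ for
all multipliers, and the duality gap is positive.
\end{example}

\section{Conclusion}\label{sec:con}

This note derived ReLU Lagrangian strong duality and its closed-form multipliers
from two facts about the lifted set. Its extreme points involve finitely many
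first-stage decisions, and a violated cut is violated at an extreme point. Both
facts have short direct proofs, so the theorem does not depend on the
polyhedrality of mixed integer hulls or on the theory of value functions.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:finite}}\label{pf:finite}
\lemfinite*
\begin{proof}
Let $\bm z=(\bm x,\bm v)$ be an extreme point. Form $\bm B$ from the rows of $\bm M$
that are tight at $\bm z$, followed by the rows $\bm e_j^\top$ for $j\in J$. Form
$\bm\beta$ from the matching entries of $\bm g$, followed by zeros. Then
$\bm B\bm z-\bm\beta$ is integral. The matrix $\bm B$ is injective, because
$\bm B\bm r=\bm 0$ gives $\bm z\pm t\bm r\in S$ for small $t>0$, and hence
$\bm r=\bm 0$. Now put
\[
\bm z':=(\bm x,\bm v-\lfloor\bm v\rfloor).
\]
The last $\ell$ columns of $\bm B$ are integral, so $\bm B\bm z'-\bm\beta$ is also
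integral. Moreover, $\bm z'$ lies in a bounded set that does not depend on $\bm z$.
Thus, for each of the finitely many possible pairs $(\bm B,\bm\beta)$, the integer
vector $\bm B\bm z'-\bm\beta$ has finitely many possible values. By injectivity, each
value determines $\bm z'$, and therefore $\bm x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extreme}}\label{pf:extreme}
\lemextreme*
\begin{proof}
Suppose that $f(\bm z^0)<\gamma$ for some $\bm z^0\in S$. On the polyhedron
$\{\bm z:\bm M\bm z\ge\bm g\}$, define
\[
\varphi(\bm z):=f(\bm z)+\varepsilon\sum_i\sqrt{(\bm M\bm z-\bm g)_i},
\]
with $\varepsilon>0$ so small that $\varphi(\bm z^0)<\gamma$. Since $\bm M$ is
injective, distinct points differ in some slack, so $\varphi$ is strictly concave.
On the closed set $\{\bm z\in S:\varphi(\bm z)\le\varphi(\bm z^0)\}$, the slacks are
bounded because $f$ is bounded below. This set is therefore compact, again by
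injectivity, and $\varphi$ has a minimizer $\bm z^*$ over $S$. By concavity,
$\bm z^*$ also minimizes $\varphi$ over $\conv(S)$. By strict concavity, it is not
the midpoint of two distinct points of $\conv(S)$. Thus $\bm z^*$ is an extreme point
with $f(\bm z^*)\le\varphi(\bm z^*)<\gamma$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\thmmain*
\begin{proof}
Scale the recourse constraints so that $\bm W$ is integral; this changes neither $Q$
nor $F$. Write $\|\bm x-\hatx\|_1\le\omega$ as the inequalities
$\omega-\bm\sigma^\top\bm x\ge-\bm\sigma^\top\hatx$ for $\bm\sigma\in\{-1,1\}^n$. Then
$F$ is a closed set of the form in Lemma~\ref{lem:finite}, with
$\bm v=(\bm y,\omega)$, and $\bm x$ is bounded on $F$ by Assumption~\ref{as:bdd}.
Hence the set in \eqref{eq:d} is finite, and $d\in(0,+\infty]$.

\emph{Case 1: $\bm W$ has full column rank.}
So does the constraint matrix $\bm M$ of $F$. Indeed, if $(\bm x,\bm y,\omega)$ is in
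its kernel, then $\omega=\bm\sigma^\top\bm x$ for all $\bm\sigma$. This forces
$\omega=0$ and $\bm x=\bm 0$, and then $\bm W\bm y=\bm 0$ forces $\bm y=\bm 0$.
Let $\rho^*\ge(Q(\hatx)-L)/d$, so that $\rho^*\ge0$. Every point of $F$ satisfies
$\bm q^\top\bm y\ge Q(\bm x)\ge L$ and $\omega\ge\|\bm x-\hatx\|_1$. Hence
$f:=\bm q^\top\bm y+\rho^*\omega$ is bounded below on $F$, and for each $k\in K$,
\[
\bm q^\top\bm y^k+\rho^*\omega_k\ge
\begin{cases}
Q(\hatx), & \text{if }\bm x^k=\hatx,\\
L+\rho^*d\ge Q(\hatx), & \text{if }\bm x^k\ne\hatx.
\end{cases}
\]
Lemma~\ref{lem:extreme} with $\gamma=Q(\hatx)$ gives \eqref{eq:goal} for
$\rho=\rho^*$, which proves (i) and (ii).

\emph{Case 2: $\bm W$ does not have full column rank.}
Being integral, $\bm W$ has an integral kernel vector $\bm r\ne\bm 0$. Each
$\bm z\in F$ is the midpoint of the points $\bm z\pm(\bm 0,\bm r,0)\in F$, so
$K=\emptyset$ and only (i) needs proof. Substitute $\bm y=\bm y'-\bm y''$ with
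$\bm y',\bm y''\in\Z^{m_1}\times\R^{m_2}$ and $\bm y',\bm y''\ge\bm 0$. This leaves $Q$,
and hence \eqref{eq:dual}, unchanged. The sign constraints give the new recourse
matrix full column rank, so (i) follows from Case 1.
\end{proof}

\end{document}
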